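# A SHORT PROOF OF NADARAYA'S LIMIT THEOREM FOR THE INTEGRATED SQUARED ERROR OF A TRIGONOMETRIC SERIES REGRESSION ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nadaraya's limit theorems for the projection regression estimator of order $N\to\infty$ are deduced from Parseval's identity and Lyapunov's theorem for independent summands. As in his paper, the errors are i.i.d. and centered with finite fourth moment, and the $n$ design points are quantiles of a positive $C^1$ density. The integrated squared deviation from the mean is shown to be asymptotically normal whenever $N/n\to0$. So is the integrated squared error, if the regression function is periodic with two bounded derivatives, $N^{3/2}/n\to0$ and $n=O(N^{9/2})$. These conditions on $N$ are weaker than the original ones.

*Mathematics Subject Classification.* 62G08, 62G20, 60F05.

Consider the regression model

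$$Y_j=\mu(x_j)+\varepsilon_j,\qquad j=1,\dots,n, \tag{1}$$

with independent identically distributed errors such that $E\varepsilon_1=0$, $E\varepsilon_1^2=\sigma^2>0$ and $E\varepsilon_1^4<\infty$. Throughout, $p$ is a positive continuously differentiable probability density on $[-\pi,\pi]$, and the points $-\pi=x_0<x_1<\dots<x_n=\pi$ are given by $\int_{-\pi}^{x_j}p(u)\,du=j/n$. Chentsov's projection method [1] leads to the estimator

$$\mu_{nN}(x)=\sum_{j=1}^nY_j\Delta_jK_N(x-x_j),\qquad K_N(u)=\frac1{2\pi}\sum_{|r|\le N}e^{iru}, \tag{2}$$

where $\Delta_j=x_j-x_{j-1}$ and $N=N(n)\to\infty$.

The mean integrated squared error of (2) was studied in [2]. Nadaraya [3] proved that the integrated squared deviation of $\mu_{nN}$ from its mean is asymptotically normal when $N^2\ln N/n\to0$. For periodic $\mu$ with two bounded derivatives he obtained the same limit for the deviation from $\mu$, assuming also $n\ln^2N/N^{9/2}\to0$. His proof uses a limit theorem for semimartingales, a term-by-term analysis of mixed fourth moments, and estimates of $K_N$ and $K_N'$.

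The statistic is a quadratic form in the errors, and normal limits of such forms have been studied at least since Whittle [4]. One could therefore apply de Jong's theorem [5], whose proof again uses martingales. One could also pass to Gaussian errors by an invariance principle [6], [7] and then diagonalize. Besides the limit of the variance, either route needs a general theorem on quadratic forms and a further estimate, of the spectrum or of the fourth moment.

Our aim is a proof in which one variance computation suffices. We compute the variance of the part of the form that belongs to an arbitrary interval, and find that its limit is additive in the interval. The form is therefore close to a sum of independent terms, to which Lyapunov's theorem applies. No martingale limit theorem, eigenvalue bound, Lebesgue constant or decay estimate for $K_N$ is used.

Approximation by independent blocks is an old device, going back to S. N. Bernstein. The closest argument we know is that of Robins, Li, Tchetgen Tchetgen and van der Vaart [8], who also compare block variances with the total variance and apply Lyapunov's theorem. They treat random designs and projections of dimension much larger than $n$, using conditioning and a moment inequality of Giné, Latała and Zinn. Lemma 3 below is a known form of Bonami's inequality [9], with the usual inductive proof (see [10, §2.3]). Lemma 1 is in the spirit of Gallagher's proof of the large sieve [11]. Our contribution is the variance computation of Lemma 2 and the resulting reduction of the whole proof to these elementary facts.

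Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L_2(-\pi,\pi)$, and $C$ for positive constants independent of $n$. Put

$$M=2N+1,\qquad h=\max_j\Delta_j,\qquad g=1/p,\qquad e_r(x)=(2\pi)^{-1/2}e^{irx},$$

$$U_{nN}=\frac n{2\pi M}\|\mu_{nN}-E\mu_{nN}\|^2,\qquad \theta_1=\frac{\sigma^2}{4\pi^2}\int_{-\pi}^{\pi}g\,dx,\qquad \theta_2=\frac{\sigma^4}{4\pi^3}\int_{-\pi}^{\pi}g^2dx .$$

By the mean value theorem, $n\Delta_j$ is a value of $g$ on $[x_{j-1},x_j]$. Since $g$ is bounded and Lipschitz,

$$h\le C/n,\qquad |n\Delta_j-g(x)|\le C/n\quad\text{for }x\in J_j=(x_{j-1},x_j]. \tag{3}$$

The identity $\langle K_N(\cdot-x_j),K_N(\cdot-x_k)\rangle=K_N(x_j-x_k)$ gives

$$\sqrt M\,U_{nN}=\sum_{j,k}a_{jk}\varepsilon_j\varepsilon_k,\qquad a_{jk}=\frac n{2\pi\sqrt M}\,\Delta_j\Delta_kK_N(x_j-x_k).$$

In particular $a_{jj}=\sqrt M\,n\Delta_j^2/(4\pi^2)$, so (3) yields

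$$\sigma^2\sum_ja_{jj}=\sqrt M\,\bigl(\theta_1+O(1/n)\bigr),\qquad \sum_ja_{jj}^2=O(M/n). \tag{4}$$

For an interval $I\subset[-\pi,\pi]$ let

$$W(I)=\sum_{\substack{j\ne k\\ x_j,x_k\in I}}a_{jk}\varepsilon_j\varepsilon_k,\qquad W=W([-\pi,\pi]).$$

A *step function* will mean a real function $f$ that takes a constant value $f_j$ on each $J_j$. We compare its Fourier coefficients $\widehat f(r)=\langle f,e_r\rangle$ with the sums

$$\widetilde f(r)=\sum_jf_j\Delta_j\overline{e_r(x_j)} .$$

**Lemma 1.** *For every step function $f$ and every $\nu\ge0$,*

$$\sum_{|r|\le\nu}|\widetilde f(r)-\widehat f(r)|^2\le\nu^2h^2\|f\|^2 .$$

*Proof.* Let $\rho(x)=(x-x_{j-1})f_j$ on $J_j$. Integration by parts on each $J_j$ gives $\widetilde f(r)-\widehat f(r)=-ir\,\widehat\rho(r)$. Now use Bessel's inequality and $|\rho|\le h|f|$. $\square$

**Lemma 2.** *If $N/n\to0$, then for every fixed interval $I\subset[-\pi,\pi]$,*

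$$EW(I)^2\to v(I)=\frac{\sigma^4}{4\pi^3}\int_Ig^2dx .$$

*Proof.* Let $f$ be the step function with $f_j=n\Delta_j$ if $x_j\in I$, and $f_j=0$ otherwise. By (3), $f$ is bounded uniformly in $n$, and $|f-g1_I|\le C/n$ outside at most two of the $J_j$. Hence $\|f-g1_I\|\to0$.

Squaring the sum that defines $K_N$ gives

$$K_N^2(x-y)=\frac1{2\pi}\sum_{|r|<M}(M-|r|)\,e_r(x)\overline{e_r(y)},$$

and therefore

$$\sum_{x_j,x_k\in I}a_{jk}^2=\frac1{8\pi^3}\sum_{|r|<M}\Bigl(1-\frac{|r|}M\Bigr)|\widetilde f(r)|^2. \tag{5}$$

By Lemma 1 and Bessel's inequality,

$$\Bigl(\sum_{|r|<M}|\widetilde f(r)-\widehat{g1_I}(r)|^2\Bigr)^{1/2}\le Mh\|f\|+\|f-g1_I\|\to0 .$$

So replacing $\widetilde f$ by $\widehat{g1_I}$ changes (5) by $o(1)$. The weights $1-|r|/M$ lie in $[0,1]$ and tend to $1$ for each $r$. By dominated convergence and Parseval's identity, (5) tends to $\|g1_I\|^2/(8\pi^3)$.

The products $\varepsilon_j\varepsilon_k$, $j<k$, are orthogonal. Thus $EW(I)^2$ is $2\sigma^4$ times the sum (5) with its diagonal terms removed, and those terms contribute $o(1)$ by (4). $\square$

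**Lemma 3.** *Put $|X|_4=(EX^4)^{1/4}$ and $\kappa=|\varepsilon_1|_4$. Every real form $Q=\sum_{j<k}q_{jk}\varepsilon_j\varepsilon_k$ satisfies $EQ^4\le256(\kappa/\sigma)^8(EQ^2)^2$.*

*Proof.* Suppose that $s=|X|_4$ and $t=|V|_4$ are finite and $EX^3V=0$. By Hölder's inequality and $4st^3\le2s^2t^2+2t^4$,

$$E(X+V)^4\le s^4+6s^2t^2+4st^3+t^4\le(s^2+4t^2)^2 .$$

That is, $|X+V|_4^2\le|X|_4^2+4|V|_4^2$. Adding one term at a time, we get

$$\Bigl|\sum_k\varepsilon_kV_k\Bigr|_4^2\le4\kappa^2\sum_k|V_k|_4^2$$

whenever each $V_k$ is a function of $\varepsilon_1,\dots,\varepsilon_{k-1}$ with finite fourth moment. Apply this with $V_k=\sum_{j<k}q_{jk}\varepsilon_j$, and then to each of these linear forms:

$$|Q|_4^2\le16\kappa^4\sum_{j<k}q_{jk}^2=16(\kappa/\sigma)^4EQ^2.\qquad\square$$

Let $\mathcal N(a,\theta)$ be the normal law with mean $a$ and variance $\theta$. We use Lyapunov's theorem [12, Theorem 27.3] in the following form. If each row of a triangular array consists of independent centered variables $X_{nl}$, with $\sum_lEX_{nl}^2\to\theta>0$ and $\sum_lEX_{nl}^4\to0$, then $\sum_lX_{nl}\xrightarrow{d}\mathcal N(0,\theta)$.

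**Theorem 1.** *In the model (1), if $N\to\infty$ and $N/n\to0$, then*

$$\sqrt{2N+1}\,(U_{nN}-\theta_1)\,\theta_2^{-1/2}\xrightarrow{d}\mathcal N(0,1).$$

*Proof.* The difference

$$\sqrt M(U_{nN}-\theta_1)-W=\sum_ja_{jj}\varepsilon_j^2-\sqrt M\,\theta_1$$

has mean $O(\sqrt M/n)$ and variance $O(M/n)$, by (4). It remains to show that $W\xrightarrow{d}\mathcal N(0,\theta_2)$.

For each $m$, partition $[-\pi,\pi]$ into intervals $I_{m1},\dots,I_{mm}$ with $v(I_{ml})=\theta_2/m$. By Lemma 2, for fixed $m$,

$$\eta_n(m)=\max_{l\le m}\bigl|m\,EW(I_{ml})^2-\theta_2\bigr|\to0 .$$

Now let $m=m(n)$ be the largest integer in $[1,n]$ with $\eta_n(m)\le1/m$, or $1$ if there is none. Then $m\to\infty$ and $\eta_n(m)\to0$.

The variables $X_l=W(I_{ml})$ are centered. They are independent, because they involve disjoint sets of errors. By the choice of $m$ and Lemma 3,

$$\sum_{l=1}^mEX_l^2\to\theta_2,\qquad \sum_{l=1}^mEX_l^4\le Cm\Bigl(\frac{\theta_2+\eta_n(m)}m\Bigr)^2\to0 .$$

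Hence $B=\sum_lX_l\xrightarrow{d}\mathcal N(0,\theta_2)$.

Finally, $B$ and $W-B$ have no product $\varepsilon_j\varepsilon_k$ in common, so they are orthogonal. Lemma 2 for the whole interval gives

$$E(W-B)^2=EW^2-EB^2\to\theta_2-\theta_2=0.\qquad\square$$

We turn to the integrated squared error

$$T_{nN}=\frac n{2\pi M}\|\mu_{nN}-\mu\|^2 .$$

**Theorem 2.** *In the model (1), let $\mu$ be $2\pi$-periodic with bounded first and second derivatives. If $N^{3/2}/n\to0$ and $n=O(N^{9/2})$, then*

$$\sqrt{2N+1}\,(T_{nN}-\theta_1)\,\theta_2^{-1/2}\xrightarrow{d}\mathcal N(0,1).$$

We first describe the effect of a nonrandom shift on Theorem 1. For a step function $f$ and $u\in L_2$ put

$$\Pi f=\sum_jf_j\Delta_jK_N(\cdot-x_j)=\sum_{|r|\le N}\widetilde f(r)e_r,\qquad S_Nu=\sum_{|r|\le N}\widehat u(r)e_r .$$

Since $\Pi f-u=(\Pi f-S_Nf)+S_N(f-u)+(S_Nu-u)$, Lemma 1 gives

$$\|\Pi f-u\|\le Nh\|f\|+\|f-u\|+\|S_Nu-u\|. \tag{6}$$

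Write $Z=\mu_{nN}-E\mu_{nN}$ and $c_n=n/(2\pi\sqrt M)$.

**Lemma 4.** *Let $N/n\to0$, and let $b_n\in L_2$ be nonrandom real functions with $c_n\|b_n\|^2\to\beta<\infty$. Then*

$$c_n\|Z+b_n\|^2-\sqrt M\,\theta_1\xrightarrow{d}\mathcal N(\beta,\theta_2).$$

*Proof.* We have $c_n\|Z\|^2=\sqrt M\,U_{nN}$, so by Theorem 1 it suffices to show that $c_n\langle Z,b_n\rangle\to0$ in probability.

Let $f$ be the step function with $f_j=\Delta_j\langle K_N(\cdot-x_j),b_n\rangle$, so that $\langle Z,b_n\rangle=\sum_jf_j\varepsilon_j$. By (6) with $u=0$,

$$\sum_jf_j^2=\langle\Pi f,b_n\rangle\le(1+Nh)\|f\|\,\|b_n\|\le C\Bigl(h\sum_jf_j^2\Bigr)^{1/2}\|b_n\| .$$

Thus $\sum_jf_j^2\le C\|b_n\|^2/n$, and

$$E\bigl(c_n\langle Z,b_n\rangle\bigr)^2\le Cc_n\|b_n\|^2/\sqrt M\to0.\qquad\square$$

*Proof of Theorem 2.* For a function $u$, let $u^*$ be the step function with values $u(x_j)$. Then $E\mu_{nN}=\Pi\mu^*$ and $\|\mu^*-\mu\|\le C/n$. Two integrations by parts give $\widehat{\mu''}(r)=-r^2\widehat\mu(r)$, whence

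$$\|S_N\mu-\mu\|^2\le N^{-4}\sum_{|r|>N}|\widehat{\mu''}(r)|^2=o(N^{-4}).$$

By (6), the bias $b_n=\Pi\mu^*-\mu$ has norm $O(N/n)+o(N^{-2})$. Therefore

$$c_n\|b_n\|^2=O(N^{3/2}/n)+o(n/N^{9/2})\to0 .$$

Since $\sqrt M\,T_{nN}=c_n\|Z+b_n\|^2$, Lemma 4 with $\beta=0$ completes the proof. $\square$

Theorems 1 and 2 contain the theorems with the same numbers in [3]. The same argument also gives the power of the test proposed there for the hypothesis $H_0:\mu=\mu_0$, with $\sigma^2$ known. Put

$$U^0_{nN}=\frac n{2\pi M}\|\mu_{nN}-\Pi\mu_0^*\|^2,$$

which equals $U_{nN}$ under $H_0$. Let $\Phi$ be the standard normal distribution function, and let $\Phi(\lambda_\alpha)=1-\alpha$. By Theorem 1, if $N/n\to0$, the critical region

$$U^0_{nN}\ge\theta_1+\lambda_\alpha\sqrt{\theta_2/M} \tag{7}$$

has asymptotic level $\alpha$.

**Theorem 3.** *Let $N\to\infty$, $N/n\to0$ and $\gamma_n=M^{1/4}n^{-1/2}$. Suppose that the regression function in (1) is $\mu_0+\gamma_n\varphi_n$, where $\varphi_n$ converges uniformly on $[-\pi,\pi]$ to a continuous function $\varphi$. Then*

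$$\sqrt{2N+1}\,(U^0_{nN}-\theta_1)\xrightarrow{d}\mathcal N\Bigl(\frac{\|\varphi\|^2}{2\pi},\ \theta_2\Bigr).$$

*Proof.* Here $\mu_{nN}-\Pi\mu_0^*=Z+b_n$ with $b_n=\gamma_n\Pi\varphi_n^*$. As $\|\varphi_n^*-\varphi\|\to0$, inequality (6) gives $\|\Pi\varphi_n^*-\varphi\|\to0$. Since $c_n\gamma_n^2=1/(2\pi)$, Lemma 4 applies with $\beta=\|\varphi\|^2/(2\pi)$. $\square$

Under these alternatives the power of (7) therefore tends to

$$1-\Phi\Bigl(\lambda_\alpha-\frac{\|\varphi\|^2}{2\pi\sqrt{\theta_2}}\Bigr).$$

For $M\sim n^\delta$, Theorem 3 allows all $0<\delta<1$, while the range in [3] is $2/9<\delta<1/2$.

*Remark.* The condition $N/n\to0$ in Theorem 1 cannot be relaxed to $N=O(n)$. Take $p=1/(2\pi)$ and $\varepsilon_j=\pm1$ with equal probabilities, so that $\theta_1=1$ and $\theta_2=2$. Suppose that $M\le n$ and $M/n\to c>0$. Then $a_{jj}=\sqrt M/n$, so $\sqrt M(U_{nN}-\theta_1)=W$. For $I=[-\pi,\pi]$ only the term $r=0$ survives in (5), and $\sum_{j,k}a_{jk}^2=1$. Hence $EW^2=2(1-M/n)\to2(1-c)<\theta_2$, and Fatou's lemma excludes the limit $\mathcal N(0,\theta_2)$.
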